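# Speed quantization and its breakdown in delay-coupled cosine neural fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ring attractors that exchange delayed signals support traveling bumps with a discrete set of speeds, which have been proposed as the percepts in stroboscopic illusions. We ask whether the network, left alone after a stimulus, must end up in one of these states. We consider cosine connectivity, cross-coupling $\bar w>0$, a uniform delay, and solutions in which both rings remain active. For a Heaviside firing rate with zero threshold, all such solutions converge to traveling bumps at all delays if and only if $\bar w\le1/\sqrt3$. The proof rests on an exact dissipation identity. For threshold $\theta$, gain $\gamma$, and fixed $\bar w<1/\sqrt3$, the delay at which convergence first fails is asymptotic to $2(1-3\bar w^2)(1-\bar w^2)^3/(\bar w^2\varepsilon)$ as $\varepsilon=\theta^2+\pi^2/(3\gamma^2)\to0$. Just beyond either boundary, at suitable delays, there are stable bumps whose speed oscillates forever.

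**Key words.** neural fields, delay differential equations, bump attractors, Lyapunov functionals, Hopf bifurcation

**AMS subject classifications.** 92B20, 34K25, 34K18, 37N25

## 1. Introduction

A spinning wheel can appear to turn slowly, or backward, under both flickering and steady light [1]. If such percepts are intrinsic states of a neural circuit, we need to know which states the circuit has and whether its activity is bound to reach one of them.

Neural fields on a ring represent an angle by the position of a bump of activity [2, 3]. Transmission delays can set these bumps in motion [4, 5], reduce their wandering [6], and bias where they come to rest [7]. Parks and Kilpatrick [8] showed that two delay-coupled rings support a lattice of traveling speeds, and they explained motion reversal as switching within this lattice. Their analysis of long-term motion uses an approximate equation for the bump position. For $\bar w<1$, it can be rewritten as an equation of Cooke and Yorke [9], whose bounded solutions all converge. Whether the field itself has this property was not addressed.

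The usual tools do not decide the matter. Symmetric networks without delay have an energy function [10], and Lyapunov methods extend to delayed networks and fields under restrictions on the delay or gain [11, 12]. Those results give convergence to rest, whereas here the number of stable moving states grows with the delay. The theory of rotating waves with long delay describes their coexistence, Eckhaus instabilities, and modulations [13, 14, 15], but its stability conclusions are local. The closest result is that of Reich, Cook, Obermayer, and Vilimelis Aceituno [16]. In a one-mode approximation of a single, purely delayed Heaviside ring, they found that oscillatory linear instability requires a speed with $c^2>1/2$.

Here we show that the same constant governs the global dynamics of the two-ring field, with no weak-coupling approximation. Let $\tau_*$ be the infimum of the delays at which some solution with both rings active fails to converge to a traveling bump. Let $\varepsilon=\theta^2+\pi^2/(3\gamma^2)$ measure the departure of the firing rate from a step at zero. For cosine connectivity we prove the following.

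- If $\varepsilon=0$, then $\tau_*=\infty$ exactly when $\bar w\le1/\sqrt3$ (Theorems 3 and 5).
- For fixed $0<\bar w<1/\sqrt3$ (Theorems 4 and 6),
$$\lim_{\varepsilon\to0^+}\varepsilon\tau_*=T_*\equiv\frac{2(1-3\bar w^2)(1-\bar w^2)^3}{\bar w^2}.\tag{1}$$
- Just beyond both boundaries, at suitable delays, convergence is prevented by stable modulated bumps.

In the next section we reduce the field to equations for bump amplitudes and positions. We then describe the traveling bumps and extend the linear speed limit to arbitrary thresholds and gains. Next we derive the dissipation identity and use it to prove convergence. Finally, we construct the modulated bumps which show that the bounds are sharp.

## 2. The Model

We study the input-free model of [8],
$$\partial_tu_j=-u_j+\cos*f(u_j)+\bar w\,\cos*f(u_k^\tau),\qquad\{j,k\}=\{1,2\},\tag{2}$$
where $*$ is convolution on the ring $[-\pi,\pi)$ and $h^\tau(t)=h(t-\tau)$ with $\tau>0$. Rotating one ring by $\pi$ reverses the sign of the coupling, so we take $\bar w>0$. The firing rate is $f(u)=[1+e^{-\gamma(u-\theta)}]^{-1}$ with $\theta\ge0$ and $0<\gamma\le\infty$, where $\gamma=\infty$ gives the Heaviside function $H(u-\theta)$. Solutions are understood in the variation-of-constants sense. The profiles at $t=0$ are smooth, and the earlier history is bounded and measurable but otherwise arbitrary.

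Only the first Fourier mode is driven. Hence
$$u_j=r_j(t)\cos(x-p_j(t))+e^{-t}u_j^\perp(x),$$
and $z_j=r_je^{ip_j}$ obeys
$$z_j'=-z_j+G_j+\bar wG_k^\tau,\qquad G_j=\int_{-\pi}^{\pi}e^{ix}f(u_j)\,dx,\qquad|G_j|\le2.$$
Write $f(u)=\mathbb P(\Theta\le u)$ for a random threshold $\Theta$, so that $\mathbb E\,\Theta^2=\varepsilon$. If $u_j^\perp=0$, then $G_j=g(r_j)e^{ip_j}$, where $g(r)=2\,\mathbb E\,(1-\Theta^2/r^2)_+^{1/2}$ is nondecreasing. Define
$$m(r)=1-\frac{g(r)}r,\qquad\kappa(r)=\frac{rg'(r)}{g(r)}.$$
On compact subsets of $(0,\infty)$, with any fixed number of derivatives,
$$g=2-\varepsilon/r^2+O(\varepsilon^2),\qquad\kappa=\varepsilon/r^2+O(\varepsilon^2).\tag{3}$$
To see this, split the law of $\Theta$ with a fixed smooth cutoff near zero. Expand the inner part using $\mathbb E\,\Theta^4=O(\varepsilon^2)$. The outer part has a smooth density that is exponentially small in $\gamma$, and the substitution $\Theta=r\zeta$ moves all $r$-derivatives off the square root.

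In terms of the velocities $v_j=p_j'$ and the lags $\Delta_j=p_j-p_k^\tau$, sinusoidal solutions satisfy exactly
$$r_j'+r_j=g(r_j)+\bar wg(r_k^\tau)\cos\Delta_j,\qquad r_jv_j=-\bar wg(r_k^\tau)\sin\Delta_j,\qquad\Delta_j'=v_j-v_k^\tau.\tag{4}$$

We call a solution *active* if $\limsup_{t\to\infty}r_j(t)>\max(1-\bar w,0)$ for both rings. It *settles* if $r_1$, $r_2$, and $p_2-p_1$ converge and $v_1,v_2$ have a common limit. It then converges uniformly to a traveling bump in the frame moving with $p_1$. Thus $\tau_*$ is the infimum of the delays at which some active solution does not settle.

Suppose $\bar w<1$ and $\varepsilon$ is small. While $r_j$ is bounded away from zero,
$$g(r_j)-2\bar w-o(1)\le r_j'+r_j\le2+2\bar w\qquad(t\to\infty).$$
The amplitudes of an active solution are therefore eventually trapped in $\mathcal I=[1-\bar w,4]$. Sinusoidal initial profiles with $r_j(0)>1-\bar w$ give active solutions, whatever their history. If $\varepsilon=0$, the lower bound traps the amplitude above every small positive level it reaches, so *active* just means that neither ring decays to zero.

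For $r_j\in\mathcal I$ and large $t$, the threshold crossings are transversal, so $G_j$ is a smooth function of $(z_j,e^{-t})$. The derivatives of $z_j$ of any fixed order are then eventually bounded, and (4) and its time derivative hold up to errors $O(e^{-t})$. These errors add only integrable terms to the identities of Section 4, and we omit them.

## 3. Traveling Bumps

### 3.1. The speed lattice

A traveling bump has constant amplitudes and positions $p_1=ct$, $p_2=ct+s$. We call it *symmetric* if $r_1=r_2=r$ and $s\in\{0,\pi\}$. With $\Delta=c\tau+s$, equation (4) then gives, for every firing rate,
$$c=F(\Delta)\equiv\frac{-\bar w\sin\Delta}{1+\bar w\cos\Delta},\qquad1-m=\frac1{1+\bar w\cos\Delta},\qquad K\equiv m+c^2=-F'(\Delta).\tag{5}$$
The case $s=0$ is the lattice of [8]. For $\bar w<1$,
$$c_*\equiv\max|F|=\frac{\bar w}{\sqrt{1-\bar w^2}},$$
so $c_*^2\le1/2$ exactly when $\bar w\le1/\sqrt3$.

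To prove convergence we must also account for bumps with other offsets. Let $\bar w<1$ and let $\varepsilon$ be small. The lags are $S\mp s$ with $S=c\tau$, and we first treat $S$ and $s$ as free. The amplitude equations define a contraction of $\mathcal I^2$. They therefore determine analytic, doubly periodic amplitudes and velocities $V_{1,2}(S,s)=F(S\mp s)+O(\varepsilon)$, with the error small in $C^2$. By symmetry, $V_1=V_2$ when $\sin s=0$. Moreover,
$$F(S-s)-F(S+s)=\frac{2\bar w\sin s\,(\cos S+\bar w\cos s)}{(1+\bar w\cos(S-s))(1+\bar w\cos(S+s))}.$$
So $V_1=V_2$ requires either $\sin s=0$ or $\cos S+\bar w\cos s+O(\varepsilon)=0$.

In the first case the bump is symmetric, and the analytic equation $c=F(c\tau+s)$ has finitely many roots. In the second, $(S,s)$ lies on an analytic periodic graph $S=S_n(s)\in(n\pi,(n+1)\pi)$, and we need $S_n(s)=\tau V_1(S_n(s),s)$. The left side never vanishes, while the right side changes sign over a period, so there are finitely many roots. Only finitely many $n$ contribute, since $V_1$ is bounded. Up to rotation, there are thus finitely many traveling bumps with amplitudes in $\mathcal I$.

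Now suppose an active solution has $r_j'\to0$ and $\Delta_j'\to0$. By (4), $v_j'\to0$, and hence $v_1-v_2\to0$ and $\Delta_j=p_j-p_k+\tau v_k+o(1)$. Every limit point of $(r_1,r_2,p_2-p_1\bmod2\pi,v_1)$ therefore describes a traveling bump. The limit set is connected and finite, which proves the following.

**Lemma 1.** *Let $\bar w<1$ and let $\varepsilon\ge0$ be small, depending only on $\bar w$. An active solution with $r_j'\to0$ and $\Delta_j'\to0$ for $j=1,2$ settles.*

### 3.2. Linear stability and a speed limit

Perturb a symmetric bump by relative amplitudes $\alpha_j$ and displacements $\phi_j$, with $(\alpha_2,\phi_2)=\pm(\alpha_1,\phi_1)\propto e^{\lambda t}$. Setting $y=y_\pm=1\mp e^{-\lambda\tau}$, the linearization of (4) is
$$(\lambda+1-\kappa+m\kappa y)\alpha=cy\phi,\qquad(\lambda+my)\phi=-c(1-\kappa+\kappa y)\alpha.$$
The Evans functions are $E_\pm(\lambda)=P(\lambda,y_\pm)$, where
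$$P(\lambda,y)=\lambda^2+(1-\kappa)\lambda+m(1+\kappa)\lambda y+Ly+My^2,\tag{6}$$
with $L=(1-\kappa)K$ and $M=\kappa(m^2+c^2)$.

If $\varepsilon=0$, then $\kappa=0$ and $P=(1+\lambda)(\lambda+Qy)$ with $Q(\lambda)=m+c^2/(1+\lambda)$. A root with $\operatorname{Re}\lambda\ge0$ must have $|\lambda+Q|\le|Q|$, with equality on the imaginary axis. But
$$|\lambda+Q|^2-|Q|^2=2K\operatorname{Re}\lambda+|\lambda|^2\Big(1-2c^2\operatorname{Re}\frac1{1+\lambda}\Big).\tag{7}$$
Also $E_+'(0)=1+K\tau$ and $E_-(0)=2K$. Bumps with $K>0$ and $c^2\le1/2$ are thus linearly stable, apart from the simple zero root due to rotation. Formally setting $m=1$ in $E_+$ gives the characteristic equation of [16]. Replacing $Q(\lambda)$ by $Q(0)=K$ gives the Evans function of the position equation in [8], which has no speed limit.

We now show that faster bumps are unstable at long delay, using the mechanism of [14, 15]. Fix $f$ and $\bar w$, with $\varepsilon>0$ or $\bar w<1$. Consider symmetric bumps with $c^2\ge c_0^2>1/2$ at delays $\tau_n\to\infty$.

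The parameters $(m,c,\kappa)$ are bounded. Indeed, $1+ic=(g/r)(1+\bar we^{-i\Delta})$, where $g/r$ is bounded above by our assumption and below by $1/(1+\bar w)$. In particular $r$ is bounded. For finite gain, $\kappa$ is continuous on $[0,\infty)$. For a step with $\theta>0$, we have $\kappa\le4/g^2$ and $g\ge\theta/(1+\bar w)$. Pass to a subsequence along which the parameters converge, and let $P$ be the limiting polynomial.

By Hurwitz's theorem, $E_+$ has a root with positive real part for large $n$ in either of two situations:

(a) $P(\cdot,1)$ has a root with positive real part.

(b) For all small $\omega>0$, $P(i\omega,\cdot)$ has a root with $|1-y|<1$.

For (b), choose $\omega$ with $P(i\omega,1)\ne0$ and integers $\ell_n$ with $2\pi\ell_n/\tau_n\to\omega$. Then $E_+((2\pi i\ell_n+\nu)/\tau_n)$ converges to $P(i\omega,1-e^{-\nu})$, which has an isolated root with $\operatorname{Re}\nu>0$. One of these situations always occurs.

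- If $L>0$, the small root is $y=-\lambda/K-c^2[L+\kappa(1+c^2)]\lambda^2/(LK^2)+O(\lambda^3)$. This gives (b), since at $\lambda=i\omega$,
$$|1-y|^2=1+\frac{\omega^2}{K^2}\Big[1-2c^2-\frac{2\kappa c^2(1+c^2)}L\Big]+O(\omega^4).$$
- If $L<0$, either $P(0,1)=L+M<0$, which gives (a), or $P(0,\cdot)$ has the root $-L/M\in(0,1]$, which gives (b).
- If $L=\kappa=0$, the root $y=(1+i\omega)/c^2$ gives (b).
- If $L=0<\kappa$, the roots are $y=-i\omega/(m\pm ic)$ when $\kappa=1$, and satisfy $My^2\sim-(1-\kappa)i\omega$ otherwise. One of them approaches zero nontangentially within $\operatorname{Re}y>0$, which gives (b).

**Theorem 2.** *Fix the firing rate and coupling, with $\varepsilon>0$ or $\bar w<1$, and let $c_0>1/\sqrt2$. For all sufficiently long delays, every symmetric traveling bump with $|c|\ge c_0$ is linearly unstable.*

This applies to wide bumps, so the stability reported for them in [8] does not extend to fast bumps at long delay.

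## 4. Global Speed Quantization

Throughout this section $\bar w<1$, the solution is active, and $t$ is large. Define
$$\rho_j=\log r_j,\qquad q_j=\rho_j',\qquad\psi_j=\log(1+q_j).$$
These are bounded, because $r_j\in\mathcal I$ and $r_j'+r_j\ge2(1-\bar w)-O(\varepsilon)$. Completing the square in $\Delta_j'=v_j-v_k^\tau$ gives
$$\sum_jv_j\Delta_j'=\frac12\frac d{dt}\int_{t-\tau}^t(v_1^2+v_2^2)\,dt'+\frac12\sum_j\Delta_j'^{\,2}.\tag{8}$$
This step is classical for equations of Cooke–Yorke type; compare [17, Chapter 5]. If the amplitudes adjusted instantly, we would have $v_j=F(\Delta_j)$. The left side of (8) would then be a total derivative, and convergence would follow for every $\bar w<1$. The task is to find what the amplitude dynamics add.

### 4.1. An exact dissipation identity

Let $\varepsilon=0$, so that $g\equiv2$. The amplitude equation reads $\psi_j+\rho_j=\log(2+2\bar w\cos\Delta_j)$. Differentiating it, and using the velocity equation, we find
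$$F(\Delta_j)\Delta_j'=\psi_j'+q_j,\qquad v_j=(1+q_j)F(\Delta_j).$$
Since $(1+q_j)\psi_j'=q_j'$, we also have
$$v_j\Delta_j'=q_j'+q_j+q_j^2,\qquad(\psi_j'+q_j)^2=\psi_j'^{\,2}+q_j^2+2(q_j-\psi_j)'.\tag{9}$$
Eliminate $q_j^2$ between these two relations and substitute into (8). The bounded functional
$$\mathcal L=\sum_j\Big[\frac12\int_{t-\tau}^tv_j^2\,dt'-\rho_j+q_j-2\psi_j\Big]$$
then satisfies
$$\boxed{\ \frac{d\mathcal L}{dt}=-\sum_j\Big[\Big(\frac12-F(\Delta_j)^2\Big)\Delta_j'^{\,2}+\psi_j'^{\,2}\Big].\ }\tag{10}$$
The linear speed limit has reappeared in an identity valid far from any traveling bump, with coefficients that do not involve the delay.

Suppose that eventually $F(\Delta_j)^2\le1/2$ for both rings. Each term in the bracket is then nonnegative, integrable, and uniformly continuous, so it tends to zero. From $\psi_j'\to0$ we obtain $\rho_j''\to0$. Since $\rho_j$ is bounded, this forces $q_j\to0$, and hence $F(\Delta_j)\Delta_j'=\psi_j'+q_j\to0$. Adding the square of this quantity to the first term in the bracket shows that $\Delta_j'\to0$. Lemma 1 now applies.

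**Theorem 3.** *Let $f(u)=H(u)$. If $\bar w\le1/\sqrt3$, every active solution settles, for every delay. If $1/\sqrt3<\bar w<1$, an active solution that does not settle has $\max_j|F(\Delta_j)|>1/\sqrt2$ at arbitrarily late times.*

### 4.2. Positive thresholds and finite gain

Fix $\bar w<1/\sqrt3$ and let $\varepsilon>0$ be small. Constants $C$ depend only on $\bar w$. For a large fixed $t_0$, write $\|h\|^2=\sum_j\int_{t_0}^{t_1}h_j^2\,dt$. The terms $O(1)$ and $o(\cdot)$ below refer to $t_1\to\infty$ and may depend on the solution and on $\tau$. We suppose that $\|\Delta'\|\to\infty$ and derive a lower bound on the delay.

Differentiating the amplitude equation and dividing by $r_j$ now gives
$$v_j\Delta_j'=q_j'+q_j+q_j^2-g'(r_j)q_j-\big(q_j+m(r_j)\big)\kappa(r_k^\tau)q_k^\tau.\tag{11}$$
Divide by $1+q_j$ and use $|v_j|/(1+q_j)\le c_*+C\varepsilon$. This bounds $\|\psi'+q\|$ by $(c_*+C\varepsilon)\|\Delta'\|+C\varepsilon\|q\|+O(1)$. The second relation in (9) still holds and gives $\|q\|\le\|\psi'+q\|+O(1)$. Therefore
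$$\|q\|\le(c_*+C\varepsilon)\|\Delta'\|+O(1).\tag{12}$$
In (11), the terms $q_j'$, $q_j$, and $g'(r_j)q_j$ are derivatives of bounded functions. Integrating and using (8),
$$\tfrac12\|\Delta'\|^2\le(1+C\varepsilon)\|q\|^2+\Big|\sum_j\int_{\mathcal C_j}\eta\Big|+O(1).\tag{13}$$
Here $\mathcal C_j$ is the path $(r,\tilde r)=(r_j,r_k^\tau)$ in $\mathcal I^2$, and $\eta$ is the one-form $m(r)\kappa(\tilde r)\,d\log\tilde r$.

The form $\eta$ is small but not closed. Its integral is only linear in $q$, so it cannot be absorbed directly by the quadratic dissipation. We will show that the paths stay near two crossing curves, and that to leading order only the curl of $\eta$ at the crossing matters.

*Confinement of the paths.* Set
$$\Phi(r,\tilde r)=\frac{\bar w^2g(\tilde r)^2}{r^2}-m(r)^2,\qquad R(r,\tilde r)=\Phi(r,\tilde r)-\Phi(\tilde r,r).$$
Eliminating $\Delta_j$ from (4) gives $v_j^2+(q_j+m(r_j))^2=\bar w^2g(r_k^\tau)^2/r_j^2$. Thus
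$$|v_j^2-\Phi(r_j,r_k^\tau)|\le C|q_j|,\qquad|(v_k^\tau)^2-\Phi(r_k^\tau,r_j)|\le C|q_k^\tau|+C\varepsilon\int_{t-2\tau}^t|q_j|\,dt',$$
where the integral accounts for replacing $r_j(t-2\tau)$ by $r_j(t)$ inside $g$. Since $|v_j^2-(v_k^\tau)^2|\le C|\Delta_j'|$, along the paths we have
$$\|R\|\le C(1+\varepsilon\tau)\|\Delta'\|+O(1).\tag{14}$$

When $\varepsilon=0$, we have $\Phi=c_*^2-(1-\bar w^2)(2/r-2/r_*)^2$ with $r_*=2(1-\bar w^2)$. For every $\varepsilon$, $R$ vanishes on the diagonal. By (3), it therefore factors smoothly as
$$R=-(1-\bar w^2)AB,\qquad A=\frac2r-\frac2{\tilde r},\qquad B=\frac2r+\frac2{\tilde r}-\frac4{r_*}+O(\varepsilon).$$
The curves $A=0$ and $B=0$ cross at $r=\tilde r=r_*+O(\varepsilon)$. There $d\eta=\Omega_*\,d\log r\wedge d\log\tilde r$, with
$$\Omega_*=rm'(r)\kappa(r)=\frac{\varepsilon}{4(1-\bar w^2)^3}+O(\varepsilon^2).$$
Accordingly, we split $\eta=\Omega_*\log r\,d\log\tilde r+\eta_0$.

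*The remainder $\eta_0$.* Cut off $\eta_0$ and the $O(\varepsilon)$ part of $B$ outside a neighborhood of $\mathcal I^2$. Then $(A,B)$ are global coordinates on the plane of $(2/r,2/\tilde r)$, and $d\eta_0=\Lambda(A,B)\,dA\wedge dB$ with $\Lambda(0,0)=0$ and $|\nabla\Lambda|\le C\varepsilon$. The form
$$\eta_1=\Big(\int_0^A[\Lambda(a,B)-\Lambda(a,0)]\,da\Big)dB-B\,\Lambda(A,0)\,dA$$
has the same exterior derivative as $\eta_0$, so their difference is exact and contributes $O(1)$. The coefficients of $\eta_1$ are at most $C\varepsilon|AB|$, and $|A'|+|B'|\le C(|q_j|+|q_k^\tau|)$ on $\mathcal C_j$. By (12) and (14),
$$\Big|\sum_j\int_{\mathcal C_j}\eta_0\Big|\le C\varepsilon(1+\varepsilon\tau)\|\Delta'\|^2+o(\|\Delta'\|^2).$$

*The main term.* Summing over the two rings gives
$$\sum_j\rho_jq_k^\tau=(\rho_1^\tau\rho_2^\tau)'+\sum_j(\rho_j-\rho_j^\tau)q_k^\tau.$$
Since $\|\rho-\rho^\tau\|\le\tau\|q\|+O(1)$, the main term contributes at most $\Omega_*\tau\|q\|^2+o(\|\Delta'\|^2)$ in absolute value.

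Insert both bounds into (13), use (12), divide by $\|\Delta'\|^2$, and let $t_1\to\infty$. We obtain
$$\frac12\le c_*^2\Big(1+\frac{\varepsilon\tau}{4(1-\bar w^2)^3}\Big)+C\varepsilon(1+\varepsilon\tau).$$
The constant in (1) equals $4(1-\bar w^2)^3\,[1/(2c_*^2)-1]$, so this inequality forces $\varepsilon\tau\ge T_*-C\varepsilon$. For shorter delays, $\Delta_j'$ is square integrable, and so is $q_j$ by (12). Both have bounded derivatives and hence tend to zero, so Lemma 1 applies.

**Theorem 4.** *For $0<\bar w<1/\sqrt3$ there are $\varepsilon_0,C>0$ such that every active solution settles whenever $0<\varepsilon<\varepsilon_0$ and $\tau<T_*/\varepsilon-C$.*

## 5. Modulated Bumps

A *modulated bump* is a solution of (4) whose amplitudes, lags, and velocities are periodic, with nonconstant lags. Such a solution does not settle. We call it *stable* if it is orbitally asymptotically stable for (4), modulo rotation.

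### 5.1. Bifurcation from a traveling bump

We use the Hopf theorem for retarded equations [17, Chapter 11], [18, Chapter X] in the following form. Suppose that, in a smooth one-parameter family of equilibria, the only characteristic roots on the imaginary axis are a simple pair $\pm i\omega\neq0$ that crosses transversally. Then a branch of periodic orbits bifurcates. These orbits are orbitally asymptotically stable if all other roots have negative real part and the branch bends, at second order in amplitude, toward the side where the equilibrium is unstable.

To remove the rotational root, regard $(r_j,\Delta_j)$ as the unknowns, with $v_j$ given by (4). Replace the lag equation by
$$\Delta_j'=v_j-v_k^\tau-J,\qquad J=\Delta_1+\Delta_2-\int_{t-\tau}^t(v_1+v_2)\,dt'.$$
Then $J'=-2J$, so periodic orbits have $J=0$. This is exactly the condition for recovering positions with $p_j'=v_j$ and $\Delta_j=p_j-p_k^\tau$. A symmetric bump with $s=0$ becomes an equilibrium. The new term multiplies the linearized lag equation of the $+$ mode by $1+2/\lambda$ and leaves the $-$ mode unchanged. The characteristic function is thus $E_+E_-\,(\lambda+2)/\lambda$. Rescaling time by $\tau$ makes the parameter dependence smooth.

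Next we find the direction of bifurcation when $\varepsilon$ is small and $E_-(i\omega)=0$. For small periodic $\delta_j=\Delta_j-c\tau$, the amplitude equations determine periodic $r_j$. They therefore give an expansion
$$v-c=-Q\delta+\Gamma(\delta,\delta)+\Gamma_3(\delta,\delta,\delta)+\cdots$$
in symmetric multilinear Fourier multipliers. At $\varepsilon=0$ we have $v_j=F(\Delta_j)\,b_j/[(1+\partial_t)^{-1}b_j]$ with $b_j=1+\bar w\cos\Delta_j$. Up to terms with two or more derivatives, this is $F(\Delta_j)+F(\Delta_j)^2\Delta_j'$. For $\varepsilon>0$ the symbols change by $O(\varepsilon)$, uniformly in $\tau$, because the delay enters only through $g(r_k^\tau)$. Hence $\Gamma_3$ is bounded and
$$\Gamma(\omega_1,\omega_2)=\Gamma_0-icK(\omega_1+\omega_2)+O(\omega_1^2+\omega_2^2+\varepsilon),\qquad\Gamma_0=\tfrac12F''(\Delta).\tag{15}$$

The lag equation makes each Fourier coefficient of $v-c$ equal to $\lambda/y_\pm$ times that of $\delta$. For the mean of the $+$ mode, the limiting factor $1/\tau$ follows from $J=0$. The linear part of the equation for $\delta$ therefore has symbol
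$$D_\pm(\lambda)=\frac\lambda{y_\pm}+Q=\frac{E_\pm(\lambda)}{y_\pm(\lambda+1-\kappa+m\kappa y_\pm)}.$$
Substitute $\delta_{1,2}=\pm2h\cos\tilde\omega t+O(h^2)$. The second-order terms belong to the $+$ mode and have frequencies $0$ and $\pm2\tilde\omega$. Solving for them, the fundamental harmonic gives $D_-(i\tilde\omega)=Nh^2+o(h^2)$, where
$$N=\frac{4\Gamma(\omega,0)\Gamma(\omega,-\omega)}{D_+(0)}+\frac{2\Gamma(2\omega,-\omega)\Gamma(\omega,\omega)}{D_+(2i\omega)}+3\Gamma_3(\omega,\omega,-\omega).\tag{16}$$
At the parameter value of this orbit, the critical root has real part $-h^2\operatorname{Re}[N/D_-'(i\omega)]+o(h^2)$. The branch thus bends toward the unstable side if
$$\operatorname{Re}\big[N\,\overline{D_-'(i\omega)}\big]<0.\tag{17}$$

### 5.2. Strong coupling

Let $\varepsilon=0$ and $\bar w>1/\sqrt3$. As $\Delta$ decreases from zero, $c=F(\Delta)$ increases through $1/\sqrt2$ while $K>0$ and $r=2(1+\bar w\cos\Delta)>0$. For a large integer $n$, we follow these active bumps along $\tau=(\Delta+2\pi n)/c$, using $c$ as the parameter.

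By (7), the only possible nonzero imaginary roots are $\pm i\omega$ with $\omega^2=2c^2-1$, as in [16]. There $Q=m+\frac12-\frac i2\omega$ and $i\omega+Q=\overline Q$. So $i\omega$ is a root of $E_+E_-$ exactly when
$$\omega\tau+\chi\in\pi\mathbb Z,\qquad\chi=2\arctan\frac\omega{2m+1},$$
where $2m+1=2K-\omega^2>0$ for $c$ near $1/\sqrt2$. Increase $c$ from $1/\sqrt2$ until $\omega\tau+\chi$ first equals $\pi$. This happens at $\omega\sim\pi/\tau\to0$ as $n\to\infty$, and it gives a root of $E_-$ only. Roots in the right half-plane are bounded, and the zero root stays simple. All remaining roots therefore still have negative real part.

For real $\Omega$, $\operatorname{Im}D_-(i\Omega)=\Omega\,[\frac12-c^2/(1+\Omega^2)]$. At the root, $y_-=-i\omega/Q$ and $D_-'=1/y_-+i\tau|Q|^2/\omega+Q'$. These formulas give
$$\operatorname{Re}D_-'=\frac{\omega^2}{1+\omega^2},\qquad\operatorname{Im}D_-'\sim\frac{\pi K^2}{\omega^2},\qquad\operatorname{Im}\partial_cD_-=-\frac\omega c,\tag{18}$$
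while $\operatorname{Re}\partial_cD_-=-|Q|^2\,d\tau/dc+O(1)=O(1/\omega)$. For large $n$, the root is thus simple and $\operatorname{Re}\,d\lambda/dc=-\operatorname{Re}(\partial_cD_-/D_-')>0$. Modulated bumps bifurcate. For fixed $n$, this transversal crossing persists for small $\varepsilon>0$.

To determine stability, use $e^{-2i\omega\tau}=e^{2i\chi}$ to obtain
$$D_+(2i\omega)=\frac{\omega^2}2\Big[\frac1{2m+1}-\frac3{1+2i\omega}\Big]=\omega^2\big[d_0+3i\omega+O(\omega^2)\big],\qquad d_0=\frac1{4K}-\frac32.$$
Since $D_+(0)=K+1/\tau$, only the middle term of (16) can be unbounded. Differentiating (5) gives $F''=c(3K-1-c^2)$, so
$$\Gamma_0=\tfrac34c(2K-1)+O(\omega^2),\qquad\Gamma_0+cKd_0=-\tfrac12c+O(\omega^2).$$
Multiply (16) by the positive number $Z=|D_+(2i\omega)|^2/\omega^2=O(\omega^2)$ and use (15):
$$ZN=2(\Gamma_0^2-3icK\Gamma_0\omega)(d_0-3i\omega)+O(\omega^2)=2\Gamma_0^2d_0+3ic\Gamma_0\omega+O(\omega^2).$$
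By (18), condition (17) holds for large $n$ if the limiting value of $\Gamma_0$ is negative. This means $K<1/2$ at $c^2=1/2$, or equivalently $m<0$. By (5), it holds when the speed $1/\sqrt2$ is reached at $\Delta<-\pi/2$. Since $F(-\pi/2)=\bar w$, this is the case for $\bar w<1/\sqrt2$.

**Theorem 5.** *Let $\bar w>1/\sqrt3$. For $f(u)=H(u)$, active modulated bumps exist at an unbounded set of delays, and they can be chosen stable if $\bar w<1/\sqrt2$. Moreover, $\tau_*$ remains bounded as $\varepsilon\to0$.*

### 5.3. Long delays

Now fix $\bar w<1/\sqrt3$ and let $\varepsilon\to0^+$. Section 4.2 suggests looking near the fastest bump. Its lag $\Delta_*$ satisfies $F(\Delta_*)=c_*$, $\cos\Delta_*=-\bar w$, and $F''(\Delta_*)<0$.

Given $T>0$, choose integers $n$ so that $\tau_0=(\Delta_*+2\pi n)/c_*$ satisfies $\varepsilon\tau_0\to T$. Consider the active symmetric bumps with
$$\Delta=\Delta_*-\frac{\mu}{F''(\Delta_*)\tau_0},\qquad c=F(\Delta),\qquad\tau=\frac{\Delta+2\pi n}c,$$
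using $\mu$ as the parameter. By (3) and (5), we have $r\to r_*$, $m\to-c_*^2$, $\tau L\to\mu$, and
$$\tau M\to\beta\equiv\beta_*T/T_*,\qquad\beta_*=\tfrac12-c_*^2>0.$$
With $\lambda=\nu/\tau$ and $y_\pm=1\mp e^{-\nu}$, equation (6) gives
$$\tau E_\pm(\nu/\tau)\to y_\pm\mathcal D_\pm(\nu),\qquad\mathcal D_\pm(\nu)=\frac\nu{y_\pm}-c_*^2\nu+\mu+\beta y_\pm.\tag{19}$$
The convergence is locally uniform in $(\nu,\mu)$, together with derivatives. Likewise $\tau D_\pm(\nu/\tau)\to\mathcal D_\pm(\nu)$ near $\nu=0$.

This scaling captures all roots with $\operatorname{Re}\lambda\ge0$. For such $\lambda$ we have $|y|\le2$ and
$$P=\lambda\,[\lambda+1-\kappa+m(1+\kappa)y]+O(1/\tau),$$
where the bracket has real part at least $1-2c_*^2-o(1)>0$. Any root therefore has $|\nu|=O(1)$.

At $(\mu,\beta)=(-2\beta_*,\beta_*)$, the limit in (19) is
$$\nu\Big[1-c_*^2\pm c_*^2e^{-\nu}-(1-2c_*^2)\frac{1-e^{-2\nu}}{2\nu}\Big].$$
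On $\operatorname{Re}\nu\ge0$ we have $|1-c_*^2\pm c_*^2e^{-\nu}|\ge1-2c_*^2$, and the fraction has modulus less than one unless $\nu=0$. The only root there is $\nu=0$, which is simple for $+$ and double for $-$. By Hurwitz's theorem, for nearby $(\mu,\beta)$ and small $\varepsilon$, the closed right half-plane contains only the rotational root of $E_+$ and at most two roots of $E_-$.

Fix a small $\varpi>0$ and choose
$$T=T_*\frac\varpi{\sin\varpi},\qquad\mu=\frac\varpi2\tan\frac\varpi2-\beta(1+\cos\varpi).$$
Direct substitution gives $\mathcal D_-(i\varpi)=0$ and
$$\mathcal D_-'(i\varpi)=\tfrac13\beta_*\varpi^2+i(1-c_*^2)\varpi+O(\varpi^3).$$
Since $d\nu/d\mu=-1/\mathcal D_-'$, this root is simple and crosses transversally. The crossing persists for small $\varepsilon$, and by the count above, all other nontrivial roots have negative real part.

Finally, $\mathcal D_+(0)=2c_*^2+O(\varpi^2)$ and $\mathcal D_+(2i\varpi)=2c_*^2+4i\beta_*\varpi+O(\varpi^2)$. By (15) and (16),
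$$\frac N\tau\to\Gamma_0^2\Big[\frac4{\mathcal D_+(0)}+\frac2{\mathcal D_+(2i\varpi)}\Big]=\Gamma_0^2\Big[\frac3{c_*^2}-\frac{2i\beta_*\varpi}{c_*^4}+O(\varpi^2)\Big],$$
where now $\Gamma_0=F''(\Delta_*)/2\ne0$. Since $D_-'(i\omega)\to\mathcal D_-'(i\varpi)$,
$$\frac1\tau\operatorname{Re}\big[N\,\overline{D_-'(i\omega)}\big]\to\Gamma_0^2\beta_*\frac{3c_*^2-2}{c_*^4}\varpi^2+O(\varpi^3)<0.$$
So stable modulated bumps exist at delays with $\varepsilon\tau\to T_*\varpi/\sin\varpi$. Letting $\varpi\to0$ and combining with Theorem 4 completes the proof of (1).

**Theorem 6.** *Fix $0<\bar w<1/\sqrt3$. As $\varepsilon=\theta^2+\pi^2/(3\gamma^2)\to0^+$,*
$$\tau_*\sim\frac{2(1-3\bar w^2)(1-\bar w^2)^3}{\bar w^2\,\big(\theta^2+\pi^2/(3\gamma^2)\big)},$$
*and stable active modulated bumps exist at some delays $\tau=(1+o(1))\tau_*$.*

## 6. Discussion

We have determined when the traveling bumps account for all long-term motion of two active, delay-coupled cosine rings, in the regime of high gain and low threshold. Their speeds are bounded by $c_*$ when $\varepsilon=0$, and the functional $\mathcal L$ decreases as long as this bound does not exceed $1/\sqrt2$. In that case, any stimulus that leaves both rings active and then ends selects one of finitely many speeds, however long the delay.

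Quantization can fail in two ways, neither of which is visible in an equation for position alone. With strong coupling, the bump's amplitude lags its drive enough to sustain oscillations in speed. With a positive threshold or finite gain, each ring also transmits its amplitude to the other, and a long delay amplifies this weak effect. For $\bar w=1/2$ and a step at $\theta=0.1$, the leading term of Theorem 6 is about $84$ membrane time constants, although we have not bounded the error at this value of $\theta$. The coefficient $T_*$ vanishes as $\bar w\to1/\sqrt3$, where the first mechanism takes over.

Several questions remain. For $\bar w>1/\sqrt2$, the calculation of Section 5.2 gives a subcritical bifurcation at long delay. At the value $\bar w=1$ used in [8], we have therefore shown that some solutions never settle when $\varepsilon$ is small, but typical solutions might still do so. Our proofs also rely on cosine kernels and a single delay. It would be interesting to know whether an identity like (10) survives for broader connectivity or for delays that depend on position.
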